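# A SHORT PROOF OF ORACLE INEQUALITIES FOR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Cavalier, Golubev, Picard and Tsybakov (2002) established two nonasymptotic oracle inequalities for the choice of a linear estimator by unbiased risk estimation in a Gaussian inverse problem. We give a short, self-contained proof of both, with the original assumptions, the original remainder terms and explicit constants. Subtracting twice the increment of the criterion from the loss leaves one centered quadratic polynomial in the noise for each candidate. One exponential moment of this polynomial is the only probabilistic estimate needed. The second inequality turns out to be a special case of the first.

*AMS subject classifications.* 62G05, 62G20.
*Key words and phrases.* Inverse problems, oracle inequalities, unbiased risk estimation, linear filters.

## 1. Introduction

Suppose that an element $f$ of a Hilbert space is to be recovered from an observation of $Af$ in Gaussian white noise of level $\varepsilon>0$, the linear operator $A$ being known. If $A$ has a singular value decomposition with nonzero singular values $\sigma_i^{-1}$, passing to coordinates gives

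$$X_i=\theta_i+\varepsilon\sigma_i\xi_i,\qquad i=1,2,\ldots. \tag{1}$$

Here $\theta\in\ell_2$ is the sequence of coefficients of $f$, and the $\xi_i$ are independent $\mathcal N(0,1)$ variables. We write $\|\cdot\|$ for the $\ell_2$-norm, $I\{\cdot\}$ for an indicator and $y_+$ for $\max(y,0)$.

A *filter* is a nonrandom sequence $\lambda=(\lambda_i)$. The associated estimator $\hat\theta(\lambda)=(\lambda_iX_i)$ has risk

$$R_\varepsilon[\lambda,\theta]=\mathbf E_\theta\|\hat\theta(\lambda)-\theta\|^2=\sum_i(1-\lambda_i)^2\theta_i^2+\varepsilon^2\sum_i\sigma_i^2\lambda_i^2, \tag{2}$$

and the statistic

$$U[\lambda,X]=\sum_i(\lambda_i^2-2\lambda_i)(X_i^2-\varepsilon^2\sigma_i^2)+\varepsilon^2\sum_i\sigma_i^2\lambda_i^2 \tag{3}$$

has mean $R_\varepsilon[\lambda,\theta]-\|\theta\|^2$. Given a set $\Lambda$ of $N$ filters, $2\le N<\infty$, the rule of Akaike (1973) and Mallows (1973) selects

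$$\lambda^*\in\arg\min_{\lambda\in\Lambda}U[\lambda,X],\qquad \theta^*=\hat\theta(\lambda^*), \tag{4}$$

with ties broken in any measurable way.

Cavalier, Golubev, Picard and Tsybakov (2002), cited below as CGPT, compared the risk of $\theta^*$ with that of the *oracle* $\mu$, a minimizer of (2) over $\Lambda$. Their proof rests on two maximal inequalities, for linear and for quadratic forms with data-dependent coefficients. The second requires an optimized tail bound and an estimate of truncated second moments. Both inequalities are applied twice: once to compare the loss of $\theta^*$ with $R_\varepsilon[\lambda^*,\theta]$, and once to compare $R_\varepsilon[\lambda^*,\theta]$ with the oracle risk.

Our purpose is to obtain the same theorems without these steps. We start from the quantity

$$\|\hat\theta(\lambda)-\theta\|^2-2\bigl(U[\lambda,X]-U[\mu,X]\bigr). \tag{5}$$

At $\lambda=\lambda^*$ it dominates the loss of $\theta^*$. At a fixed $\lambda$ its mean is $2R_\varepsilon[\mu,\theta]-R_\varepsilon[\lambda,\theta]$, so a fluctuation as large as a fraction of $R_\varepsilon[\lambda,\theta]$ costs only the same fraction of the oracle risk. It remains to bound the expected excess of (5) over a nonrandom level, one filter at a time, and to add up. No tail probability is estimated or integrated, and no bound on $\mathbf E_\theta R_\varepsilon[\lambda^*,\theta]$ is needed.

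We know of no earlier proof of these theorems in full generality other than that of CGPT. For projection filters and polynomially growing $\sigma_i$, Cavalier and Golubev (2006, Theorem 4) obtain a sharper inequality without logarithmic factors. Their result does not cover arbitrary families of filters. Work on direct observations is discussed in Remark 3.

## 2. Main results

For a filter $\lambda$ put

$$V_\lambda=\sum_i\sigma_i^2\lambda_i^2,\qquad h_\lambda=\sup_i\sigma_i^2\lambda_i^2 .$$

The two assumptions are those of CGPT.

**ASSUMPTION 1.** Every $\lambda\in\Lambda$ satisfies $0<V_\lambda<\infty$ and $\sup_i|\lambda_i|\le1$.

**ASSUMPTION 2.** For some constant $C_1$ and every $\lambda\in\Lambda$,

$$\sum_i\sigma_i^4\lambda_i^2\le C_1\sum_i\sigma_i^4\lambda_i^4 .$$

The bounds involve the following characteristics of $\Lambda$, also taken from CGPT:

$$\rho(\lambda)=\frac{\sup_i\sigma_i^2|\lambda_i|}{(\sum_i\sigma_i^4\lambda_i^4)^{1/2}},\qquad \rho=\max_{\lambda\in\Lambda}\rho(\lambda),\qquad S=\frac{\max_{\lambda\in\Lambda}h_\lambda}{\min_{\lambda\in\Lambda}h_\lambda},\qquad M=\sum_{\lambda\in\Lambda}e^{-1/\rho(\lambda)},$$

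$$L=\log(NS)+\rho^2\log^2(MS),\qquad \omega(x)=\max_{\lambda\in\Lambda}h_\lambda I\{V_\lambda\le xh_\lambda\}.$$

It is immediate that $C_1\ge1$, $0<\rho(\lambda)\le\sqrt{C_1}$ and $L\ge\log2$. Since $\sum_i\sigma_i^4\lambda_i^4\le h_\lambda V_\lambda$, we also have

$$\sum_i\sigma_i^4\lambda_i^2\le C_1h_\lambda V_\lambda,\qquad h_\lambda\le\sup_i\sigma_i^2|\lambda_i|\le\rho(\lambda)\sqrt{h_\lambda V_\lambda}. \tag{6}$$

After centering, each random series in this paper, including (3), has independent terms with summable variances. It therefore converges almost surely and in mean square.

Set $\gamma=112\sqrt{C_1}$.

**THEOREM 1.** *Under Assumptions 1 and 2, the estimator (4) satisfies, for all $\theta\in\ell_2$ and $B\ge\gamma$,*

$$\mathbf E_\theta\|\theta^*-\theta\|^2\le\Bigl(1+\frac{2\gamma}{B}\Bigr)\min_{\lambda\in\Lambda}R_\varepsilon[\lambda,\theta]+2\gamma B\varepsilon^2L\,\omega(B^2L). \tag{7}$$

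**THEOREM 2.** *If, in addition to Assumptions 1 and 2, $\gamma\rho\sqrt L<1$, then for all $\theta\in\ell_2$*

$$\mathbf E_\theta\|\theta^*-\theta\|^2\le\bigl(1+2\gamma\rho\sqrt L\bigr)\min_{\lambda\in\Lambda}R_\varepsilon[\lambda,\theta].$$

These are Theorems 1 and 2 of CGPT, with the unspecified constants of that paper taken as $B_0=\gamma$, $\gamma_1=\gamma_2=\gamma_3=2\gamma$ and $\gamma_4=1/(2\gamma)$. We have not tried to optimize $\gamma$.

**REMARK 1.** CGPT note without proof that the theorems extend to sub-Gaussian errors. Our proof uses normality only in inequality (9), and the Appendix supplies the replacement.

**REMARK 2.** The ingredients of the proof have the following origins.

- Subtracting a multiple of the empirical excess risk from the true one is a standard device in least squares regression [Györfi, Kohler, Krzyżak and Walk (2002), Chapter 11]. Formula (5) adapts it to the criterion (3) and to a random loss.
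- The Laplace transform computation in Lemma 1 is classical; compare Laurent and Massart (2000, Lemma 1).
- Bounding a maximum by a sum of positive parts is usual in model selection. In the risk hull method of Cavalier and Golubev (2006), the levels are moreover chosen so that the expected excess is comparable to the smallest variance.
- From CGPT we keep four elementary ideas: centering the linear term at the oracle, the dichotomy behind $\omega$, the use of $M$ and $S$ in summing exponentials, and the inequality $h_\lambda\le\rho^2V_\lambda$.

Our contribution is to combine (5) with levels that are affine in the risk, so that one pass over $\Lambda$ suffices. No result of the cited papers is used in the proofs.

**REMARK 3.** Much more is known for direct observations, $\sigma_i\equiv1$. Kneip (1994) treats ordered smoothers. Arbitrary finite families are covered by Arlot and Bach (2009), by Bellec (2018, Proposition 3.1) and, through a peeling argument, by Cauchois, Ali and Duchi (2021).

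Closest to ours in method is Bellec's analysis of an aggregation procedure, which bounds the Laplace transform of a quadratic polynomial with negative mean. There a single exponent serves all candidates. In (1) the scale $h_\lambda$ changes with the filter, and replacing it by $\max_\lambda h_\lambda$ would lose the content of Theorem 1. For example, if $\sigma_i=i^\beta$ with $\beta>0$, and $\Lambda$ consists of the projections on the first $1,\ldots,N$ coordinates, then $\max_\lambda h_\lambda=N^{2\beta}$. In contrast, $\omega(x)\le((2\beta+1)x)^{2\beta}$ for every $N$.

## 3. Examples

The following two examples show that $L$ cannot be reduced to the $\log N$ familiar from direct observations. They are not used in the proofs. In both, $\theta=0$ and $\varepsilon=1$.

**EXAMPLE 1** (The ratio $S$ is needed). Let $\sigma_i^2=1$ for $i\le n$ and $\sigma_i^2=s\ge1$ for $i>n$. Let $\Lambda$ consist of the filters $I\{i\le n\}$ and $I\{i\le2n\}$. Then $C_1=1$, $\rho=n^{-1/2}$, $S=s$ and $e^{-\sqrt n}\le M\le2e^{-\sqrt n}$. The oracle risk is $n$.

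Put $\chi=\sum_{n<i\le2n}\xi_i^2$. On the event $\{\chi>2n\}$ the second filter is selected, so

$$\mathbf E_0\|\theta^*\|^2\ge2ns\,\mathbf P(\chi>2n).$$

For fixed $n$ this is unbounded in $s$. Replacing $S$ by 1 would give $L\le2$, so Theorem 2 would become false, whatever its constants.

**EXAMPLE 2** (The squared logarithm is needed). Let $\sigma_i^2=1$ for $i\le n$ and $\sigma_i^2=n$ for $i>n$. Put $m=\lceil e^{2\sqrt n}\rceil$ and consider the filters

$$\lambda_i^0=I\{i=1\},\qquad \lambda_i^j=I\{i\le n\}+n^{-1/2}I\{i=n+j\},\quad 1\le j\le m.$$

Assumption 2 holds with $C_1=2$. Also $S=1$, $\omega\le1$ and the oracle risk is 1. By (3),

$$U[\lambda^j,X]-U[\lambda^0,X]\le2n-(2\sqrt n-1)(\xi_{n+j}^2-1).$$

Hence $\lambda^*\ne\lambda^0$ on the event $\{\max_{1\le j\le m}\xi_{n+j}^2>1+2\sqrt n\}$, and there the loss is at least $\sum_{i\le n}\xi_i^2$. This event is independent of $\xi_1,\ldots,\xi_n$. Its probability tends to 1 as $n\to\infty$, because $\mathbf P(\xi_1^2>1+2\sqrt n)=e^{-(1+o(1))\sqrt n}$.

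Thus $\mathbf E_0\|\theta^*\|^2\ge(1-o(1))n$. With $\log(NS)$ in place of $L$ and $B$ fixed, the right side of (7) would be only $O(\sqrt n)$.

## 4. Preliminary lemma

For nonrandom $a,b\in\ell_2$ write

$$\eta(a,b)=\sum_i\{a_i\xi_i+b_i(\xi_i^2-1)\}.$$

**LEMMA 1.** *Suppose that $d>0$ and $0<r\le1$ satisfy*

$$\|a\|^2+2\|b\|^2\le d^2,\qquad 4\sup_ib_i\le rd. \tag{8}$$

*Then, for $q\ge1$ and $u\ge3qd$,*

$$\mathbf E\bigl(\eta(a,b)-u\bigr)_+\le\frac{3d^2}{u}\bigl(e^{-q^2}+e^{-q/r}\bigr).$$

**PROOF.** For real $\alpha$ and $\beta\le1/4$, completing the square gives

$$\log\mathbf Ee^{\alpha\xi_1+\beta(\xi_1^2-1)}=\frac{\alpha^2}{2(1-2\beta)}-\beta-\frac12\log(1-2\beta)\le\alpha^2+2\beta^2. \tag{9}$$

The inequality uses $y^2+y+\log(1-y)\ge0$ for $y\le1/2$. Indeed, this function vanishes at 0, and its derivative $y(1-2y)/(1-y)$ has the sign of $y$ for $y<1/2$.

Put $\eta=\eta(a,b)$, $t=\min(q,1/r)$ and $z=u/d$. Since $tb_i/d\le1/4$, inequality (9), independence and Fatou's lemma give $\mathbf Ee^{t\eta/d}\le e^{t^2}$. Since $1\le t\le q\le z/3$, we have $y_+\le e^{ty}$ for all $y$, and $t^2+tq+z/3\le tz$. Therefore

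$$\mathbf E(\eta-u)_+\le d\,e^{t^2-tz}\le d\,e^{-z/3}e^{-tq}\le\frac{3d}{z}\bigl(e^{-q^2}+e^{-q/r}\bigr).\qquad\square$$

## 5. Proof of the theorems

Replacing $\sigma_i$ by $\varepsilon\sigma_i$ multiplies $\omega$ by $\varepsilon^2$ and leaves $C_1,\rho(\lambda),S,M,L$ unchanged. We may therefore take $\varepsilon=1$. Write $R_\lambda=R_1[\lambda,\theta]$, let $\mu$ minimize $R_\lambda$ over $\Lambda$, and put $H_\lambda=\max(h_\lambda,h_\mu)$. We will use

$$V_\lambda\le R_\lambda,\qquad R_\mu\le R_\lambda,\qquad H_\lambda\le Sh_\mu .$$

**PROOF OF THEOREM 1.** *Step 1: an identity.* Let $\ell_\lambda=\|\hat\theta(\lambda)-\theta\|^2$ and $U_\lambda=U[\lambda,X]+\|\theta\|^2$. Substituting (1), we find

$$
\begin{aligned}
\ell_\lambda&=R_\lambda+\sum_i\bigl\{2(\lambda_i^2-\lambda_i)\sigma_i\theta_i\xi_i+\lambda_i^2\sigma_i^2(\xi_i^2-1)\bigr\},\\
U_\lambda&=R_\lambda+\sum_i(\lambda_i^2-2\lambda_i)\bigl\{2\sigma_i\theta_i\xi_i+\sigma_i^2(\xi_i^2-1)\bigr\}.
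\end{aligned}
$$

Consequently

$$\ell_\lambda-2(U_\lambda-U_\mu)=2R_\mu-R_\lambda+\eta_\lambda+Z. \tag{10}$$

Here $Z=2(U_\mu-R_\mu)+4\sum_i\mu_i\sigma_i\theta_i\xi_i$ has mean zero and is the same for all $\lambda$, and $\eta_\lambda=\eta(a,b)$ with

$$a_i=2(3\lambda_i-\lambda_i^2-2\mu_i)\sigma_i\theta_i,\qquad b_i=(4\lambda_i-\lambda_i^2)\sigma_i^2 .$$

*Step 2: the coefficients.* Rewrite $a_i$ as

$$a_i=2\sigma_i(\lambda_i-2\mu_i)\cdot(1-\lambda_i)\theta_i+4\sigma_i\lambda_i\cdot(1-\mu_i)\theta_i .$$

The triangle inequality and (2) give

$$\|a\|\le6\sqrt{H_\lambda R_\lambda}+4\sqrt{H_\lambda R_\mu}\le10\sqrt{H_\lambda R_\lambda}.$$

Next, $|b_i|\le5\sigma_i^2|\lambda_i|$ and $b_i\le4\sigma_i^2|\lambda_i|$, so (6) gives

$$\|b\|^2\le25C_1H_\lambda R_\lambda,\qquad 4\sup_ib_i\le16\rho(\lambda)\sqrt{H_\lambda R_\lambda}.$$

As $100+50C_1\le256C_1$, condition (8) holds with

$$d_\lambda=16\sqrt{C_1H_\lambda R_\lambda}=\frac\gamma7\sqrt{H_\lambda R_\lambda},\qquad r_\lambda=\frac{\rho(\lambda)}{\sqrt{C_1}}\le\min\{1,\rho(\lambda)\}.$$

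*Step 3: the expected excesses.* Put

$$w=B^2L\,\omega(B^2L),\qquad u_\lambda=\frac\gamma B(R_\lambda+w),\qquad q=1+\sqrt L .$$

Each filter in $\Lambda$ satisfies either $B^2Lh_\lambda<V_\lambda$ or $h_\lambda\le\omega(B^2L)$. Applying this to $\lambda$ and to $\mu$ gives

$$B^2LH_\lambda\le R_\lambda+w. \tag{11}$$

Since $L\ge\log2>9/16$, we have $3q\le7\sqrt L$. By (11), $3qd_\lambda\le\gamma\sqrt{LH_\lambda R_\lambda}\le u_\lambda$, so Lemma 1 applies to $\eta_\lambda$ at level $u_\lambda$. The two factors in its bound satisfy

$$\frac{3d_\lambda^2}{u_\lambda}\le\frac3{49}\gamma BH_\lambda\le\frac3{49}\gamma BSh_\mu$$

and, by the definitions of $M$ and $L$,

$$\sum_{\lambda\in\Lambda}\bigl(e^{-q^2}+e^{-q/r_\lambda}\bigr)\le Ne^{-L}+Me^{-\sqrt L/\rho}\le\frac2S .$$

Multiplying, and using (11) at $\lambda=\mu$, we obtain

$$\sum_{\lambda\in\Lambda}\mathbf E_\theta(\eta_\lambda-u_\lambda)_+\le\frac6{49}\gamma Bh_\mu\le\gamma BLh_\mu\le u_\mu. \tag{12}$$

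*Step 4: conclusion.* Since $B\ge\gamma$, we have $u_\lambda-u_\mu\le R_\lambda-R_\mu$. Equivalently, $2R_\mu-R_\lambda+u_\lambda\le R_\mu+u_\mu$ for every $\lambda\in\Lambda$. Evaluate (10) at $\lambda^*$ and use $U_{\lambda^*}\le U_\mu$ to get

$$\|\theta^*-\theta\|^2\le R_\mu+u_\mu+Z+\sum_{\lambda\in\Lambda}(\eta_\lambda-u_\lambda)_+ .$$

By (12), the right side has expectation at most $R_\mu+2u_\mu$. This is (7). $\square$

**PROOF OF THEOREM 2.** By (6), $h_\lambda\le\rho^2V_\lambda$ for all $\lambda\in\Lambda$, so $\omega(x)=0$ for $x<\rho^{-2}$. The last term of (7) therefore vanishes for $\gamma\le B<(\rho\sqrt L)^{-1}$. Let $B$ increase to $(\rho\sqrt L)^{-1}$. $\square$

## APPENDIX

We prove the extension mentioned in Remark 1. Let the $\xi_i$ be independent copies of a variable $\xi$ with mean 0, variance 1 and $\mathbf Ee^{\kappa\xi^2}<\infty$ for some $\kappa>0$.

**LEMMA 2.** *There is a constant $c\ge1$, depending only on the law of $\xi$, such that for real $\alpha$ and $|\beta|\le1/c$,*

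$$\log\mathbf Ee^{\alpha\xi+\beta(\xi^2-1)}\le c^2(\alpha^2+\beta^2).$$

**PROOF.** Let $Y=\alpha\xi+\beta(\xi^2-1)$ with $|\beta|\le\kappa/4$. Then

$$\mathbf EY=0,\qquad Y^2\le(\alpha^2+\beta^2)(1+\xi^4),\qquad |Y|\le\frac{\alpha^2}\kappa+\frac\kappa2(1+\xi^2).$$

Put $K=\mathbf E[(1+\xi^4)e^{\kappa(1+\xi^2)/2}]<\infty$. From $e^Y\le1+Y+Y^2e^{|Y|}$ we get

$$\mathbf Ee^Y\le1+K(\alpha^2+\beta^2)e^{\alpha^2/\kappa}\le\exp\{(K+1/\kappa)(\alpha^2+\beta^2)\}.$$

Take $c=\max\{4/\kappa,\sqrt{K+1/\kappa}\}$. $\square$

The coefficients in Step 2 also satisfy $|b_i|\le r_\lambda d_\lambda$. Lemma 2 therefore gives $\mathbf E\exp\{t\eta_\lambda/(cd_\lambda)\}\le e^{t^2}$ for $0\le t\le1/r_\lambda$. The rest of the proof of Lemma 1 then applies with $cd_\lambda$ in place of $d$, and Steps 3 and 4 apply with $c\gamma$ in place of $\gamma$. Hence Theorems 1 and 2 hold for these errors with $\gamma=112\,c\sqrt{C_1}$.
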